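# Stability and Morse Index of Critical Points on Invariant Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitz continuous functional Φ on a reflexive Banach space X is studied on a closed convex set C such that $(I-\nabla\Phi)(C)\subseteq C$. Critical points found on C are shown to carry second-order information in all directions of $\operatorname{span}(C-C)$, including those that leave C. Local minimizers on C have index zero. Under the Palais-Smale condition, a k-dimensional min-max on C whose level exceeds the boundary values gives a critical point of index at most k. If Φ is $C^2$ and $\operatorname{span}(C-C)$ is dense, this index is the Morse index in X. In that case a local minimizer on C is a local minimizer on X, provided its Hessian is Fredholm with kernel tangent to C. These conclusions can fail for a gradient that is merely outwardly directed. An application to a Neumann problem is given.

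*Keywords:* Morse index, closed convex set, Schauder invariance condition, local minimizer, monotone solution

*Mathematics Subject Classification:* 58E05, 49J52, 35J20

## 1. Introduction

Let X be a real reflexive Banach space, C a nonempty closed convex subset of X, and $\Phi:X\to\mathbb R$ a locally Lipschitz continuous function. Write $\nabla\Phi$ for the image of the generalized sub-differential $\partial\Phi$ under the duality map. Marano and Mosconi [17, Theorems 4.4–4.5] proved that critical points of Φ on C are critical for Φ whenever $\partial\Phi$ is outwardly directed at $\partial C$. This holds in particular under the Schauder invariance condition
$$(I-\nabla\Phi)(\partial C)\subseteq C.\tag{1}$$

We ask whether such points also keep their *type*. Is a minimizer on C stable in X? Does a mountain pass on C yield a point whose Morse index in X is at most one?

Symmetry breaking shows that only directions in the closure of
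$$Z:=\operatorname{span}(C-C)$$
can be controlled. However, Z is often dense even though C is thin, as for cones of monotone functions or the Hilbert cube. Competitors in C then test few of the directions in question, and the min-max levels on C and on X need not coincide.

We give a positive answer under a local version, called (S), of the classical condition
$$(I-\nabla\Phi)(C)\subseteq C.\tag{2}$$
Condition (1) implies (S) when C has empty interior, as in all the applications of [17], and also when $\nabla\Phi$ is single-valued and locally Lipschitz. Whether (1) suffices in the remaining cases is not settled here.

Theorem 3.3 adds (S) to the hypotheses of the min-max theorem [17, Theorem 3.3] and obtains a critical point whose index does not exceed the dimension of the parameter space. The index counts directions of strong concavity in Z. For $C^2$ functionals it is the Morse index on $\overline Z$. No nondegeneracy, isolatedness, or Fredholm assumption is made.

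Theorem 4.1 says that, under (S), local minimizers on C have index zero. Theorem 4.2 shows that they are local minimizers on X if, in addition, Φ is $C^2$, Z is dense, and the Hessian is Fredholm with kernel tangent to C. This is an abstract counterpart of the Brezis-Nirenberg theorem [5], with invariance replacing elliptic regularity. Example 4.4 shows that all three results fail for outwardly directed gradients. So the two conditions of [17] cannot be reconciled by renorming, whereas the example separating them in [17, Remark 4.7] disappears once the norm is rescaled.

Index estimates for smooth functionals without constraints are classical; see Lazer-Solimini [16], Ghoussoub [12], and Fang-Ghoussoub [11]. The recent paper [4] treats a mass constraint, and locates the points in the positive cone when $u\mapsto|u|$ preserves the energy. A general invariant set has no such retraction.

On convex sets, the closest results known to us are Dancer's fixed point index formula [8], its extensions [9, 10, 14], and the work of Bartsch-Dancer [2] on Conley indices and critical groups. Their local statements concern isolated fixed points of single-valued maps with compactness properties. For a $C^2$ functional on a Hilbert space, Theorem 4.1 can also be reached by the Perron-Frobenius argument underlying [8], because the linearization of $I-\nabla\Phi$ preserves the tangent cone.

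In our setting nothing can be linearized. We use instead Browder's regularization [6],
$$x\mapsto\frac{x-\nabla\Phi(x)+\varepsilon z}{1+\varepsilon},\qquad z\in C.$$
The key observation is that, for any norm, moving towards this point does not increase $\Phi+\frac\varepsilon2\|\cdot-z\|^2$ to first order. For suitable z, the motion also creates room inside C in finitely many prescribed directions of Z.

Section 5 treats the problem
$$-\Delta u+\omega u=f(u)\ \text{ in }\Omega,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega,\tag{3}$$
with f nondecreasing and superlinear, on a class of convex polygons that includes non-acute triangles and parallelograms. We find monotone solutions whose Morse index in $H^1(\Omega)$ is at most one.

## 2. Preliminaries

Throughout, X, C, Φ, and Z are as above. Open and closed balls are denoted by $B_r(x)$ and $\overline B_r(x)$.

Let $\Theta:X\to\mathbb R$ be locally Lipschitz. We use the following facts from [7, Chapter 2]. The generalized directional derivative $\Theta^0$ is upper semi-continuous on $X\times X$. The function $\Theta^0(x;\cdot)$ is the support function of the weak* compact convex set $\partial\Theta(x)$. Moreover, $\partial(\Theta_1+\Theta_2)\subseteq\partial\Theta_1+\partial\Theta_2$. By Sion's minimax theorem [19],
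$$\inf_{y\in D}\Theta^0(x;y-x)=\sup_{q\in\partial\Theta(x)}\ \inf_{y\in D}\langle q,y-x\rangle\tag{4}$$
for every nonempty bounded convex set D. In particular, for $x\in C$,
$$m_C(x):=\inf_{p\in\partial\Phi(x)}\ \sup_{y\in C\cap B_1(x)}\langle p,x-y\rangle=-\inf_{y\in C\cap B_1(x)}\Phi^0(x;y-x).\tag{5}$$
The function $m_C$ is lower semi-continuous, and its zeros are the *critical points of Φ on C*. They include the local minimizers of $\Phi|_C$. One has $m_C(x)=0$ exactly when some $p\in\partial\Phi(x)$ satisfies $\langle p,y-x\rangle\ge0$ for all $y\in C$. See [17, Section 3 and Lemma 4.3].

A *weight* is a continuous nondecreasing function $h:[0,+\infty)\to[0,+\infty)$ with $\int_0^\infty(1+h(r))^{-1}dr=+\infty$. The corresponding Palais-Smale condition is:

$(\mathrm{PS})^h_{\Phi,C}$ *If $\{x_n\}\subseteq C$, $\sup_n|\Phi(x_n)|<+\infty$, and $(1+h(\|x_n\|))m_C(x_n)\to0$, then $\{x_n\}$ has a convergent subsequence.*

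The duality map is
$$\mathcal F(p):=\{d\in X:\langle p,d\rangle=\|p\|^2=\|d\|^2\},\qquad p\in X^*,$$
and $\nabla\Phi:=\mathcal F\circ\partial\Phi$. Recall that $d\in\mathcal F(p)$ if and only if p is a sub-gradient of $\frac12\|\cdot\|^2$ at d. Our invariance condition at a point $a\in C$ is the following.

(S) *There are $\lambda>0$ and a neighborhood U of a such that, for every $x\in C\cap U$ and $p\in\partial\Phi(x)$, some $d\in\mathcal F(p)$ satisfies $x-\lambda d\in C$.*

By convexity, λ can be decreased. If (S) holds at a and $m_C(a)=0$, the choice $y:=a-\lambda d$ above gives $0\in\partial\Phi(a)$.

**Proposition 2.1.** *Condition (S) holds at every point of C in each of the following cases:*

(i₁) *(2) holds;*

(i₂) *(1) holds and $\operatorname{int}(C)=\emptyset$;*

(i₃) *(1) holds and $\nabla\Phi$ is single-valued and locally Lipschitz.*

**Proof.** Only (i₃) needs an argument. Let $G:=\nabla\Phi$ be M-Lipschitz and bounded by M on $B_{2r}(a)$, and put $\lambda:=\min\{1,1/M,r/M\}$. Suppose $x\in C\cap B_r(a)$ and $x':=x-\lambda G(x)\notin C$. Choose unit vectors $q\in X^*$, $u\in X$ with $\langle q,x'\rangle>\sup_Cq$ and $\langle q,u\rangle=1$. The largest $s\ge0$ such that $y:=x+su\in C$ satisfies $s<\lambda M\le r$. Since $y\in\partial C$, we have $y-\lambda G(y)\in C$. Thus
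$$\langle q,x'\rangle\le\langle q,y-\lambda G(y)\rangle-s+\lambda Ms\le\sup_Cq,$$
a contradiction. □

Let $E\subseteq X$ be a finite-dimensional subspace with a euclidean norm $|\cdot|$, and let U be an open ball of X. We call Φ *strongly concave along E in U*, with constant $\kappa>0$, if for every $y\in U$ the function
$$e\mapsto\Phi(y+e)+\kappa|e|^2$$
is concave on $\{e\in E:y+e\in U\}$. Changing the euclidean norm only affects κ. Define the *index*
$$i_C(x):=\sup\{\dim E:\ E\subseteq Z,\ \Phi\text{ is strongly concave along }E\text{ in some }B_r(x)\}.$$

If Φ is $C^2$, then $i_C(x)$ *is the Morse index of $\Phi''(x)$ on $\overline Z$.* Indeed, strong concavity along E near x is equivalent to negative definiteness of $\Phi''(x)$ on E. This property survives a small perturbation of a basis of E, which moves E from $\overline Z$ into Z.

We shall twice use a standard construction of flows. Let $S\subseteq X$ be closed and let h be a weight. Suppose each $x\in S$ is assigned an open neighborhood $O_x$, a number $\lambda_x>0$, and a point $y_x\in C$ such that
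$$\lambda_x\|y_x-w\|\le1+h(\|w\|)\quad\forall\,w\in O_x.$$
Take a locally finite, locally Lipschitz partition of unity subordinate to $\{O_x\}_{x\in S}\cup\{X\setminus S\}$, and discard the functions assigned to $X\setminus S$. Denote the others by $\pi_\alpha$, with associated data $\lambda_\alpha,y_\alpha$. Put
$$\pi:=\sum_\alpha\pi_\alpha,\qquad V(w):=\sum_\alpha\pi_\alpha(w)\lambda_\alpha(y_\alpha-w).$$
Then $\pi=1$ on S, $V=0$ outside $\bigcup_xO_x$, and $\|V(w)\|\le\pi(w)(1+h(\|w\|))$. Hence V generates a global continuous flow $\sigma_s$. Variation of constants gives, for $s\ge0$,
$$\sigma_s(w)\in e^{-b}w+(1-e^{-b})\operatorname{co}\{y_\alpha\},\qquad b:=\int_0^s\sum_\alpha\lambda_\alpha\pi_\alpha(\sigma_r(w))\,dr.\tag{6}$$
In particular, $\sigma_s(C)\subseteq C$. For locally Lipschitz Θ and almost every s,
$$\frac d{ds}\Theta(\sigma_s(w))\le\sum_\alpha\pi_\alpha(\sigma_s(w))\,\lambda_\alpha\,\Theta^0(\sigma_s(w);y_\alpha-\sigma_s(w)).\tag{7}$$

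Finally, $\dim K$ is the covering dimension of a compact metric space K. If $\dim K\le k$, every continuous map from a closed subset of K into the sphere $S^k$ extends continuously to K [15, Theorem VI.4].

## 3. A Morse index estimate

The first lemma is a non-smooth form of the sphere extension argument used in [11, 16].

**Lemma 3.1.** *Let $\Psi:X\to\mathbb R$ be continuous and strongly concave along E in U with constant κ, where $\dim E=k+1$. Let K be a compact metric space with $\dim K\le k$. Suppose $\beta\in C^0(K,X)$ and $r>0$ satisfy $\beta(t)+e\in U$ whenever $t\in K$, $e\in E$, $|e|\le r$. Then for every $\delta>0$ there is $v\in C^0(K,E)$ such that $|v|\equiv r$ and*
$$\Psi(\beta(t)+sv(t))\le\Psi(\beta(t))+\delta-\kappa r^2s^2\quad\forall\,t\in K,\ s\in[0,1].$$

**Proof.** Given $t_0\in K$, let $b\in E$ be a super-gradient at zero of $e\mapsto\Psi(\beta(t_0)+e)+\kappa|e|^2$. By compactness of $\{|e|\le r\}$, the inequality
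$$\Psi(\beta(t)+e)+\kappa|e|^2\le\Psi(\beta(t))+b\cdot e+\delta/2\quad\text{for }|e|\le r$$
holds for all t near $t_0$. A partition of unity yields a continuous map $t\mapsto b(t)$ for which it holds throughout K.

On the closed set $\{r|b|\ge\delta/2\}$ put $v:=-rb/|b|$, and extend v to a continuous map from K into $\{|e|=r\}$. Then $b\cdot v\le\delta/2$ on K, and it remains to take $e:=sv(t)$. □

The next lemma is the main step. It performs such displacements without leaving C.

**Lemma 3.2.** *Let $A\subseteq C$ be nonempty and compact, let $W\supseteq A$ be open, and let $k\ge0$ be an integer. Suppose that, for every $a\in A$, condition (S) holds at a and $i_C(a)>k$. Then there exist $\rho,\varepsilon_0>0$ and a bounded Lipschitz function $\psi:X\to[0,+\infty)$, constant outside a bounded set, with the following property.*

*For each $\varepsilon\in(0,\varepsilon_0]$, setting $\Psi:=\Phi+\varepsilon\psi$, there is $\mu>0$ such that, whenever K is a compact metric space with $\dim K\le k$, $\gamma\in C^0(K,C)$, and $\delta>0$, some $\tilde\gamma\in C^0(K,C)$ satisfies, for all $t\in K$:*

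(a₁) *$\|\tilde\gamma(t)-\gamma(t)\|\le\rho$, and $\tilde\gamma(t)=\gamma(t)$ unless both points lie in W;*

(a₂) *$\Psi(\tilde\gamma(t))\le\Psi(\gamma(t))+\delta$;*

(a₃) *$\Psi(\tilde\gamma(t))\le\Psi(\gamma(t))+\delta-\mu$ if $\operatorname{dist}(\gamma(t),A)<2\rho$.*

*When $A=\{a\}$, one can also require $\psi(x)\ge\psi(a)+\rho^2/16$ for $\|x-a\|\ge\rho$.*

**Proof.** *Step 1: construction of ψ.* Cover A by balls $B_{\rho_i}(a_i)$, with $a_i\in A$, $i=1,\dots,n$, so small that each $U_i:=B_{6\rho_i}(a_i)$ has these properties:

- $U_i\subseteq W$ and Φ is L-Lipschitz on $U_i$;
- the requirement in (S) holds on $C\cap U_i$, with a common λ;
- Φ is strongly concave in $U_i$ along some $E_i\subseteq Z$ of dimension $k+1$.

Replacing Φ by λΦ only rescales $\varepsilon,\delta,\mu$, so we assume $\lambda=1$. Set $\rho:=\min_i\rho_i$, $U:=\bigcup_iU_i$, and $E:=E_1+\dots+E_n$.

Since $C-C$ is convex and symmetric, $Z=\bigcup_{t>0}t(C-C)$. Hence E has a basis of the form $\{u_l-v_l\}$ with $u_l,v_l\in C$. If z is the barycenter of all the $u_l,v_l$, then C contains a neighborhood of z in $z+E$. This remains true after shrinking z towards $a_1$. We can therefore choose $z\in C$ and a euclidean norm on E, with closed unit ball Q, such that
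$$\|z-a_1\|\le\rho/4,\qquad z+2Q\subseteq C,\qquad\|e\|\le\rho|e|/4\quad\forall\,e\in E.\tag{8}$$

Fix $R\ge\rho$ with $U\subseteq B_R(z)$, and define
$$\psi_0(x):=\frac12\min_{e\in E}\left\{\|x-z-e\|^2+R^2|e|^2\right\},\qquad\psi:=\min\{\psi_0,R^2/2\}.$$
The function $\psi_0$ is convex and $0\le\psi_0\le\frac12\|\cdot-z\|^2$. Thus it is Lipschitz on bounded sets, and $\psi=\psi_0<R^2/2$ on U.

Let $e_x$ be the minimizer and put $z_x:=z+e_x$. If $\psi_0(x)<R^2/2$, then $|e_x|<1$, whence
$$z_x+Q\subseteq C,\qquad\|z_x-a_1\|\le\rho/2,\qquad\|x-z_x\|<R.\tag{9}$$
It follows that ψ is constant outside a bounded set and Lipschitz on X. Moreover, $\psi(a_1)\le\rho^2/32$, while $\psi(x)\ge\rho^2/8$ if $\|x-a_1\|\ge\rho$. This proves the last assertion of the lemma.

For $y\in X$ and $e\in E$,
$$\psi_0(y+e)-\frac{R^2}2|e|^2=\frac12\min_{e'\in E}\left\{\|y-z-e'\|^2+R^2|e'|^2+2R^2e'\cdot e\right\},$$
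which is concave in e. Let $2\kappa$ be a common constant of strong concavity for Φ along $E_i$ in $U_i$. Put $\varepsilon_0:=\min\{1,2\kappa/R^2\}$ and fix $\varepsilon\in(0,\varepsilon_0]$. Then Ψ is strongly concave along $E_i$ in $U_i$ with constant κ.

*Step 2: inward directions along which Ψ does not increase.* Set
$$\eta:=\frac\varepsilon{1+\varepsilon},\qquad\ell:=L+R,\qquad D:=\{y\in X:y+\eta Q\subseteq C\}.$$
The set D is convex and contained in C. We claim that
$$\inf_{y\in D\cap\overline B_\ell(x)}\Psi^0(x;y-x)\le0\quad\forall\,x\in C\cap U.\tag{10}$$

Take $q\in\partial\Psi(x)$ and write $q=p+\varepsilon j$, with $p\in\partial\Phi(x)$ and $j\in\partial\psi_0(x)$. The function $\frac12\|\cdot-z_x\|^2+\frac12R^2|e_x|^2$ lies above $\psi_0$ and agrees with it at x. So j is also one of its sub-gradients at x, that is, $x-z_x\in\mathcal F(j)$.

Choose $d\in\mathcal F(p)$ with $x-d\in C$, and put
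$$y:=\frac{(x-d)+\varepsilon z_x}{1+\varepsilon}.$$
By (9), $y\in D$. Since $(1+\varepsilon)(x-y)=d+\varepsilon(x-z_x)$, we have $\|y-x\|\le\ell$ and
$$(1+\varepsilon)\langle q,x-y\rangle=\langle p+\varepsilon j,\,d+\varepsilon(x-z_x)\rangle\ge(\|p\|-\varepsilon\|j\|)^2\ge0.$$
As q was arbitrary, (10) follows from (4).

*Step 3: making room.* Define
$$\tau:=\min\left\{1,\frac\rho{2(\ell+1)}\right\},\qquad r:=\frac{\tau\eta}{2n},\qquad\mu:=\kappa r^2.$$
These numbers do not depend on $K,\gamma,\delta$. Given the latter, put $\delta':=\delta/(n+1)$.

Let $S:=C\cap\bigcup_i\overline B_{5\rho_i}(a_i)$. By (10) and upper semi-continuity, each $x\in S$ admits a point $y_x\in D$ and an open neighborhood $O_x$ such that
$$\|y_x-w\|<\ell+1,\qquad\Psi^0(w;y_x-w)<\delta'\quad\forall\,w\in O_x.$$
Let σ be the flow of Section 2, with $\lambda_x=1$ and $h\equiv\ell$.

Choose continuous functions $\chi_i:X\to[0,1]$, equal to one on $B_{3\rho_i}(a_i)$ and to zero outside $B_{4\rho_i}(a_i)$. Put
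$$s_i:=\chi_i\circ\gamma,\qquad s:=\max_is_i,\qquad\beta_0(t):=\sigma_{\tau s(t)}(\gamma(t)).$$
The speed bound and (7) give
$$\|\beta_0(t)-\gamma(t)\|\le\rho/2,\qquad\Psi(\beta_0(t))\le\Psi(\gamma(t))+\delta'.\tag{11}$$

If $s(t)>0$, the trajectory from $\gamma(t)$ to $\beta_0(t)$ stays in S, where $\pi=1$. Hence (6) yields
$$\beta_0(t)\in e^{-\tau s(t)}C+(1-e^{-\tau s(t)})D.$$
Since $1-e^{-b}\ge b/2$ on $[0,1]$, we obtain
$$\beta_0(t)+nrs(t)Q\subseteq C\quad\forall\,t\in K.\tag{12}$$

*Step 4: descent along the spaces $E_i$.* Let $K_i:=\gamma^{-1}(\overline B_{4\rho_i}(a_i))$. We construct inductively
$$\beta_i:=\beta_{i-1}+s_iv_i,\qquad v_i\in C^0(K_i,E_i),\quad|v_i|\equiv r.$$
Here $s_iv_i$ is extended by zero outside $K_i$, and is then continuous on K.

Suppose $\beta_{i-1}$ is defined. By (8), (11), and $nr\le1$,
$$\|\beta_{i-1}(t)+e-\gamma(t)\|\le\rho\quad\text{for }e\in E,\ |e|\le r.\tag{13}$$
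For $t\in K_i$, these points $\beta_{i-1}(t)+e$ therefore lie in $U_i$. Lemma 3.1 on $K_i$ provides $v_i$ such that
$$\Psi(\beta_i(t))\le\Psi(\beta_{i-1}(t))+\delta'-\mu s_i(t)^2\quad\forall\,t\in K.$$

Set $\tilde\gamma:=\beta_n$. Since $|\tilde\gamma(t)-\beta_0(t)|\le nrs(t)$, inclusion (12) gives $\tilde\gamma(K)\subseteq C$. Property (a₁) follows from (13), because a point moves only if some $s_i(t)>0$, and then $\gamma(t),\tilde\gamma(t)\in U_i$. Finally,
$$\Psi(\tilde\gamma(t))\le\Psi(\gamma(t))+\delta-\mu\sum_is_i(t)^2.$$
This proves (a₂). It also proves (a₃), because $\operatorname{dist}(\gamma(t),A)<2\rho$ implies $s_i(t)=1$ for some i. □

Let now K be a compact metric space, $K_0\subseteq K$ a nonempty closed set, and $\gamma_0\in C^0(K_0,C)$. Put
$$\Gamma_C:=\{\gamma\in C^0(K,C):\gamma|_{K_0}=\gamma_0\},\qquad c:=\inf_{\gamma\in\Gamma_C}\max_K\Phi\circ\gamma,\qquad c_0:=\max_{K_0}\Phi\circ\gamma_0.$$

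**Theorem 3.3.** *Assume $(\mathrm{PS})^h_{\Phi,C}$, $c>c_0$, and $\dim K\le k$. Suppose (S) holds at every critical point of Φ on C at level c. Then there exists $\hat x\in C$ such that*
$$\Phi(\hat x)=c,\qquad0\in\partial\Phi(\hat x),\qquad i_C(\hat x)\le k.$$
*In particular, if Φ is $C^2$ and $\overline Z=X$, the Morse index of $\hat x$ in X is at most k.*

**Proof.** By [17, Theorem 3.3], the first two assumptions imply that
$$A:=\{x\in C:\Phi(x)=c,\ m_C(x)=0\}$$
is nonempty. It is compact by $(\mathrm{PS})^h_{\Phi,C}$, and its points are critical for Φ by (S). Suppose $i_C>k$ on A. Apply Lemma 3.2 with $W:=\{\Phi>c_0\}$ to get $\rho,\varepsilon_0,\psi$.

By $(\mathrm{PS})^h_{\Phi,C}$ again, there is $\theta\in(0,c-c_0)$ such that $(1+h(\|x\|))m_C(x)>\theta$ on
$$S:=\{x\in C:|\Phi(x)-c|\le\theta,\ \operatorname{dist}(x,A)\ge\rho/2\}.$$
For $x\in S$ put $\lambda_x:=1+h(\|x\|)$. By (5), there are $y_x\in C\cap B_1(x)$ and an open neighborhood $O_x\subseteq W$ of x such that
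$$\lambda_x\Phi^0(w;y_x-w)<-\theta,\qquad\lambda_x\|y_x-w\|<1+h(\|w\|)\quad\forall\,w\in O_x.$$
The associated flow σ preserves C and fixes the points outside W. Since ψ is Lipschitz and constant outside a bounded set, (7) gives a constant M such that, along every trajectory,
$$\frac d{ds}\Phi\le-\theta\pi,\qquad\frac d{ds}\psi\le M\pi.\tag{14}$$

The speed is bounded on $\{\operatorname{dist}(\cdot,A)\le\rho\}$. Hence there is $s_0\in(0,1]$ such that trajectories starting at distance at least ρ from A stay at distance at least $\rho/2$ up to time $s_0$. With $\theta':=\theta s_0/2$, we deduce
$$x\in C,\quad\Phi(x)\le c+\theta',\quad\operatorname{dist}(x,A)\ge\rho\quad\Longrightarrow\quad\Phi(\sigma_1(x))\le c-\theta'.\tag{15}$$
Indeed, otherwise the trajectory would lie in S during $[0,s_0]$, and Φ would drop by at least $2\theta'$, which is absurd.

Fix $\varepsilon\in(0,\varepsilon_0]$ with $\varepsilon M\le\theta$ and $\varepsilon\sup\psi\le\theta'/2$. By (14), $\Psi:=\Phi+\varepsilon\psi$ is nonincreasing along σ. Also,
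$$c\le c_\varepsilon:=\inf_{\gamma\in\Gamma_C}\max_K\Psi\circ\gamma\le c+\theta'/2.$$
Take μ from Lemma 3.2, a positive $\delta<\min\{\mu/2,\theta'/4\}$, and $\gamma\in\Gamma_C$ with $\max_K\Psi\circ\gamma\le c_\varepsilon+\delta$. The resulting map $\tilde\gamma$ belongs to $\Gamma_C$ by (a₁), and so does $\sigma_1\circ\tilde\gamma$. By (a₂),
$$\Phi\circ\tilde\gamma\le\Psi\circ\tilde\gamma\le c_\varepsilon+2\delta\le c+\theta'.$$

If $\operatorname{dist}(\tilde\gamma(t),A)\ge\rho$, then (15) gives $\Psi(\sigma_1(\tilde\gamma(t)))\le c-\theta'/2$. Otherwise $\operatorname{dist}(\gamma(t),A)<2\rho$, and (a₃) gives $\Psi(\sigma_1(\tilde\gamma(t)))\le c_\varepsilon+2\delta-\mu$. Both bounds are smaller than $c_\varepsilon$, contrary to its definition. □

**Remark 3.4.** The critical point in alternative (i₃) of [17, Theorem 3.6] comes from a min-max with $K=[0,1]$. If (S) holds throughout C, it can therefore be chosen with index at most one.

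## 4. Local minimizers on C vs. local minimizers

For minimizers no Palais-Smale condition is needed.

**Theorem 4.1.** *If $x_0\in C$ is a local minimizer of $\Phi|_C$ and (S) holds at $x_0$, then $i_C(x_0)=0$. In particular, if Φ is $C^2$, then $\Phi''(x_0)$ is positive semi-definite on $\overline Z$.*

**Proof.** Let W be an open neighborhood of $x_0$ with $\Phi\ge\Phi(x_0)$ on $C\cap W$. If $i_C(x_0)>0$, apply Lemma 3.2 with $A:=\{x_0\}$, $k:=0$, and $\varepsilon:=\varepsilon_0$. The number $c_\varepsilon:=\inf_{C\cap W}\Psi$ is finite.

Choose a positive $\delta<\min\{\mu/2,\varepsilon\rho^2/16\}$ and $x\in C\cap W$ with $\Psi(x)\le c_\varepsilon+\delta$. Then $\varepsilon\psi(x)\le\varepsilon\psi(x_0)+\delta$, so $\|x-x_0\|<\rho$. Taking K to be a singleton, we find $\tilde x\in C\cap W$ with $\Psi(\tilde x)\le c_\varepsilon+2\delta-\mu<c_\varepsilon$, which is impossible. □

Let $T_C(x_0)$ be the tangent cone, namely the closure of $\bigcup_{t>0}t(C-x_0)$.

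**Theorem 4.2.** *Let Φ be $C^2$, let $\overline Z=X$, and let $x_0$ be a local minimizer of $\Phi|_C$ at which (S) holds. Suppose $\Phi''(x_0):X\to X^*$ has closed range and finite-dimensional kernel N, with $N\subseteq T_C(x_0)$. Then $x_0$ is a local minimizer of Φ on X.*

The inclusion $N\subseteq T_C(x_0)$ is automatic if $N=\{0\}$ or $T_C(x_0)=X$. Points of the latter kind play a similar role for the fixed point index in [9].

**Proof.** Assume $x_0=0$ and $\Phi(0)=0$. We know that $\Phi'(0)=0$, and $H:=\Phi''(0)\ge0$ by Theorem 4.1. Let P be a bounded projection onto N, and put $\nu:=1+\|P\|$. The operator H is bounded below on $\ker P$, and the Cauchy-Schwarz inequality gives $\|Hv\|^2\le\|H\|\langle Hv,v\rangle$. Hence, for some $a>0$,
$$\langle Hv,v\rangle\ge2a\|v\|^2\quad\forall\,v\in\ker P.$$
Set $\Lambda:=2/a$ and fix $\delta\in(0,a]$ such that
$$\delta\nu\le1/4,\qquad(\|H\|\delta^2+4\delta)\Lambda\nu^2\le1/2.\tag{16}$$

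We first show that there is $r>0$ such that every $\xi\in N\cap B_r(0)$ has a *lift* at every $x\in C\cap B_r(0)$. By this we mean a vector w with
$$x+w\in C,\qquad Pw=\xi,\qquad\|w-\xi\|\le\delta\|\xi\|.\tag{17}$$
Choose finitely many $e_l\in N$ whose convex hull contains $N\cap\overline B_2(0)$. Since $e_l\in T_C(0)$ and the sets $tC$ increase with t, there are $t>0$ and $z_l\in C$ with $\|tz_l-e_l\|<\delta/\nu$. For $x\in C$ near zero, the vectors $w_l:=t(z_l-x)$ also satisfy $\|w_l-e_l\|<\delta/\nu$.

Then $\|Pw_l-e_l\|\le1$. Comparing support functions, we see that $\operatorname{co}\{Pw_l\}$ contains $N\cap\overline B_1(0)$. So we can write $\xi=\sum_lt_lPw_l$ with $t_l\ge0$ and $\sum_lt_l=\|\xi\|$. Put $w:=\sum_lt_lw_l$. If $t\|\xi\|\le1$, then $x+w\in C$ by convexity. Finally, $w-\xi=\sum_lt_l(I-P)(w_l-e_l)$, which gives (17).

Decrease r so that $\|\Phi''-H\|\le\delta$ on $\overline B_{3r}(0)$, while $\Phi\ge0$ and the requirement in (S) hold on $C\cap\overline B_{3r}(0)$. For $x,y\in\overline B_r(0)$ with $Px=Py$, we then have
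$$\Phi(y)\ge\Phi(x)+\langle\Phi'(x),y-x\rangle+\frac a2\|y-x\|^2.\tag{18}$$

Let $y\in X$ be close to zero. The closed bounded convex set
$$C_y:=\{x\in C\cap\overline B_r(0):Px=Py\}$$
contains a lift $w_y$ of $Py$ at zero, and $\|w_y\|\le2\|Py\|$. By (18), Φ is convex on $C_y$, so it attains its minimum there at some point x. Applying (18) at $w_y$ gives $\|x-w_y\|\le\frac2a\|\Phi'(w_y)\|$. Thus x and $p:=\Phi'(x)$ tend to zero as $y\to0$. In particular, for y small, $\|x\|<r$ and the lifts below exist.

Choose $d\in\mathcal F(p)$ with $x-\lambda d\in C$, and let w be a lift of $Pd$ at x. For small $s>0$ the point $x+s(w-d)$ lies in $C_y$. Minimality gives $\langle p,w\rangle\ge\|p\|^2$, whence, by (16)–(17),
$$\langle p,Pd\rangle\ge\tfrac34\|p\|^2.$$

Next, let $w'$ be a lift of $-\Lambda Pd$ at x. Then
$$\langle p,w'\rangle\le-\tfrac\Lambda2\|p\|^2,\qquad\|w'\|\le2\Lambda\nu\|p\|,\qquad\langle Hw',w'\rangle\le\|H\|\delta^2\Lambda^2\nu^2\|p\|^2.$$
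Taylor's formula and (16) yield
$$0\le\Phi(x+w')\le\Phi(x)-\frac\Lambda2\|p\|^2+\frac12(\|H\|\delta^2+4\delta)\Lambda^2\nu^2\|p\|^2\le\Phi(x)-\frac{\|p\|^2}{2a}.$$
By (18), the last expression does not exceed $\Phi(y)$. Hence $\Phi(y)\ge0$. □

**Remark 4.3.** In each of the following cases (2) holds, and zero minimizes Φ on C but is not a local minimizer on X.

- Density of Z is needed. Take $X=\mathbb R^2$, $C=\mathbb R\times\{0\}$, and $\Phi(x)=x_1^2-x_2^2$.
- The inclusion $N\subseteq T_C(x_0)$ is needed. Take $X=\mathbb R$, $C=[0,1/3]$, and $\Phi(x)=x^3$.
- Closedness of the range is needed. Take $X=\ell^2$, $C=\{x:|x_n|\le1/n\ \forall n\}$, and $\Phi(x)=\sum_n\left(\frac{x_n^2}{2n}-\frac{x_n^3}3\right)$. Here $N=\{0\}$ and $T_C(0)=X$, but Φ is negative at $2/n$ times the n-th unit vector.

Recall from [17] that a $C^1$ functional has *outwardly directed* gradient at $\partial C$ if each $x\in\partial C$ with $\Phi'(x)\ne0$ admits $y\in C$ such that $\langle\Phi'(x),y-x\rangle<0$. This condition gives no bound on the index.

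**Example 4.4.** Let Ω be a bounded smooth domain, let $X:=H^1_0(\Omega)^2$, and let C be the cone of pairs of nonnegative functions. Then $Z=X$ and $\operatorname{int}(C)=\emptyset$. Choose $\beta>0$ outside the Dirichlet spectrum of $-\Delta$, with $n\ge1$ eigenvalues below it, counted with multiplicity. Put
$$\Phi(u,v):=\frac12\int_\Omega(|\nabla u|^2+|\nabla v|^2)\,dx+\beta\int_\Omega uv\,dx.$$
For $x\in C$,
$$\langle\Phi'(x),0-x\rangle=-2\Phi(x)\le-\|x\|^2.\tag{19}$$
So the gradient is outwardly directed, and zero is the strict global minimizer on C. Splitting X into the pairs $(u,u)$ and $(u,-u)$ shows that zero is nondegenerate with Morse index n. Since the index does not depend on the norm, Proposition 2.1 and Theorem 4.1 imply that *(1) fails for every equivalent norm on X*.

For a mountain pass, consider $(s^2-1)^2+\Phi(x)$ on $\mathbb R\times C$. By (19), its gradient is outwardly directed, it satisfies the Palais-Smale condition on $\mathbb R\times C$, and its critical points there are $(\pm1,0)$ and $(0,0)$. The only one at the mountain pass level between $(\pm1,0)$ is the origin, whose Morse index is $n+1$.

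## 5. Solving Problem (3)

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, each side of which is parallel to a nonzero vector with nonnegative components. After a rotation, every non-acute triangle and every parallelogram has this form. Denote by $\mu_2$ the first positive Neumann eigenvalue of $-\Delta$. Fix $\omega>0$ and $f\in C^1(\mathbb R)$, and set $J(z):=\int_0^zf$. We assume:

(h₁) $f(0)=f'(0)=0$ and $0\le f'(z)\le a_0(1+|z|^q)$ on $\mathbb R$, for some $a_0,q>0$.

(h₂) There is $\vartheta>2$ such that $0<\vartheta J(z)\le zf(z)$ for all large $z>0$.

Equip $X:=H^1(\Omega)$ with $\|u\|^2:=\int_\Omega(|\nabla u|^2+\omega u^2)\,dx$. The functional
$$\Phi(u):=\frac12\|u\|^2-\int_\Omega J(u)\,dx$$
is $C^2$, and its critical points are the weak solutions of (3). Put
$$C_\pm:=\{u\in X:u\ge0,\ \pm\partial_1u\ge0,\ \pm\partial_2u\ge0\}.$$
Any function in $C^1(\overline\Omega)$ enters $C_\pm$ after adding a suitable affine element of $C_\pm$. Thus both cones have dense span.

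The monotonicity mechanism in the next lemma is known from the hot spots problem on lip domains [1]. The proof follows Rohleder's approach [18] through tangential vector fields.

**Lemma 5.1.** *Under (h₁), one has $(I-\nabla\Phi)(C_\pm)\subseteq C_\pm$.*

**Proof.** Let $\mathcal H:=\{G\in H^1(\Omega;\mathbb R^2):G\cdot\nu=0\text{ on }\partial\Omega\}$, where ν now denotes the outer normal. The trace of $G\in\mathcal H$ takes values in the union Σ of the lines through zero parallel to the sides. There is a Lipschitz retraction $\Pi:\mathbb R^2\to\Sigma$. On the sector between consecutive unit vectors $\xi,\zeta\in\Sigma$, it is given by
$$\Pi(s\xi+t\zeta):=(s-t)^+\xi+(t-s)^+\zeta.$$
The field $\Pi\circ G$ has the same trace as G and zero Jacobian almost everywhere. The integral of the Jacobian depends only on the trace, so $\int_\Omega\det DG\,dx=0$. Consequently,
$$\int_\Omega|DG|^2dx=\int_\Omega\left[(\operatorname{div}G)^2+(\operatorname{curl}G)^2\right]dx\quad\forall\,G\in\mathcal H.\tag{20}$$

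Given $u\in C_+$, the function $w:=u-\nabla\Phi(u)$ solves $-\Delta w+\omega w=f(u)$ with the Neumann condition. Hence $w\ge0$. By convexity of Ω, $w\in H^2(\Omega)$ [13, Theorem 3.2.1.3], so $\nabla w\in\mathcal H$. Polarizing (20) and integrating by parts gives, for $G\in\mathcal H$,
$$\int_\Omega\left(D^2w:DG+\omega\nabla w\cdot G\right)dx=-\int_\Omega f(u)\operatorname{div}G\,dx=\int_\Omega f'(u)\nabla u\cdot G\,dx.$$
The last step is legitimate because $f(u)G\in W^{1,1}(\Omega;\mathbb R^2)$.

The assumption on the sides ensures that $G:=(\min\{\partial_1w,0\},\min\{\partial_2w,0\})$ belongs to $\mathcal H$. For this choice the left-hand side is $\int_\Omega(|DG|^2+\omega|G|^2)\,dx$, and the right-hand side is nonpositive. Thus $G=0$ and $w\in C_+$. For $C_-$, replace min by max. □

**Theorem 5.2.** *Let Ω be as above and let (h₁)–(h₂) hold. Then (3) has nontrivial solutions $u_\pm\in C_\pm$ whose Morse indices in $H^1(\Omega)$ are at most one. If, moreover, $f'(z)>\omega+\mu_2$ at every $z>0$ with $f(z)=\omega z$, then $u_+$ and $u_-$ are nonconstant and distinct.*

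**Proof.** Let C be either cone. By Lemma 5.1, $u-t\nabla\Phi(u)\in C$ for $u\in C$ and $t\in[0,1]$. Therefore
$$m_C(u)\ge\min\{\|\Phi'(u)\|^2,\|\Phi'(u)\|/2\}.$$
A sequence as in $(\mathrm{PS})^0_{\Phi,C}$ is thus an ordinary Palais-Smale sequence of nonnegative functions. It is bounded by (h₂). It has a convergent subsequence because, by (h₁), the map $u\mapsto f(u)$ is compact from X into $X^*$.

By (h₁), Φ has a positive infimum on every small sphere centered at zero. By (h₂), $\Phi(z_1)<0$ for a large positive constant $z_1$, which belongs to C. Theorem 3.3, applied to the paths in C from 0 to $z_1$, gives a solution with positive energy and Morse index at most one.

Under the additional assumption, every positive constant solution has Morse index at least two. Hence $u_\pm$ are nonconstant. They are distinct because $C_+\cap C_-$ contains only constants. □

**Example 5.3.** Let g be a constant with $4g>\mu_2^2$. Take $f(z):=z|z|$ and $\omega:=2\sqrt g$. The functions $v_\pm:=u_\pm-\sqrt g$ are two nonconstant monotone solutions, of Morse index at most one, of
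$$\Delta v+v^2=g\ \text{ in }\Omega,\qquad\partial_\nu v=0\ \text{ on }\partial\Omega.$$
This is the Neumann counterpart of Problem (1) of [17].

**Remark 5.4.** For radial Neumann problems in a ball, Bonheure, Noris, and Weth [3] find mountain pass solutions in a cone of monotone functions. They exclude constants by constructing a path inside the cone. With Theorem 3.3 it suffices to count the negative eigenvalues in the whole space.

## References

[1] R. Atar, K. Burdzy: On Neumann eigenfunctions in lip domains, J. Amer. Math. Soc. 17 (2004) 243–265.

[2] T. Bartsch, N. Dancer: Poincaré-Hopf type formulas on convex sets of Banach spaces, Topol. Methods Nonlinear Anal. 34 (2009) 213–229.

[3] D. Bonheure, B. Noris, T. Weth: Increasing radial solutions for Neumann problems without growth restrictions, Ann. Inst. H. Poincaré Anal. Non Linéaire 29 (2012) 573–588.

[4] J. Borthwick, X. Chang, L. Jeanjean, N. Soave: Bounded Palais-Smale sequences with Morse type information for some constrained functionals, arXiv:2210.12626.

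[5] H. Brezis, L. Nirenberg: $H^1$ versus $C^1$ local minimizers, C. R. Acad. Sci. Paris Sér. I Math. 317 (1993) 465–472.

[6] F. E. Browder: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967) 82–90.

[7] F. H. Clarke: Optimization and Nonsmooth Analysis, SIAM, Philadelphia (1990).

[8] E. N. Dancer: On the indices of fixed points of mappings in cones and applications, J. Math. Anal. Appl. 91 (1983) 131–151.

[9] E. N. Dancer, Y. Du: On sign-changing solutions of certain semilinear elliptic problems, Appl. Anal. 56 (1995) 193–206.

[10] Y. Du: On Dancer's fixed point index formulas, Differential Integral Equations 13 (2000) 145–158.

[11] G. Fang, N. Ghoussoub: Morse-type information on Palais-Smale sequences obtained by min-max principles, Comm. Pure Appl. Math. 47 (1994) 1595–1653.

[12] N. Ghoussoub: Duality and Perturbation Methods in Critical Point Theory, Cambridge Univ. Press, Cambridge (1993).

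[13] P. Grisvard: Elliptic Problems in Nonsmooth Domains, Pitman, Boston (1985).

[14] A. V. Guminskaya, P. P. Zabreiko: On calculation of the relative index of a fixed point in the nondegenerate case, Abstr. Appl. Anal. (2006), Article ID 86173.

[15] W. Hurewicz, H. Wallman: Dimension Theory, Princeton Univ. Press, Princeton (1941).

[16] A. C. Lazer, S. Solimini: Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, Nonlinear Anal. 12 (1988) 761–775.

[17] S. A. Marano, S. J. N. Mosconi: Critical points on closed convex sets vs. critical points and applications, J. Convex Anal. 22 (2015) 1107–1124.

[18] J. Rohleder: A new approach to the hot spots conjecture, arXiv:2106.05224.

[19] M. Sion: On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.
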